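# Lack of self-averaging in regular scale-free growth: Heaps' law forces Taylor's law, up to a logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Chinese Restaurant Process the number $N$ of classes grows sublinearly with the number $T$ of elements, and it does not self-average. We show that, up to a logarithm, the second property follows from the first and from a symmetry. Consider a Markov rule that grows at least exponentially in time, and whose rates rescale, up to shot noise, when a random fraction of the system is deleted. If $\log T\ll N\le T^\beta$ with $\beta<1$, the relative fluctuations of $N$ are at least $c/\log T$. This holds for infinitely many $T$, and for all large $T$ if the local growth exponent stays below $\beta$. When classes grow independently and at most linearly, and birth rates are comparable to populations, the bound improves to $c/\sqrt{\log T}$ for smooth rules and to a constant for monotone homogeneous rules. Time-dependent examples show that the exponent $1/2$ is optimal and that monotonicity cannot be dropped.

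---

Texts, genomes and many other collections split into classes whose number $N$ grows as a sublinear power of the number $T$ of elements. This is Heaps' law, the usual companion of class-size distributions with exponent below two. In many such data sets the standard deviation of $N$ is proportional to its mean, rather than to the square root of the mean [1,2]. This is Taylor's law with exponent one.

Growth models reach Heaps' law by two routes. One can take Simon's model and prescribe an innovation probability that decays as a power of $T$ [3,4]. The exponent is then an input, and the variance of $N$ is at most its mean. Alternatively, the exponent can emerge from a rule that makes essentially no reference to the size of the system. The main example is the Chinese Restaurant Process (CRP) [5], where $N/T^\alpha$ has a random limit.

Bassetti, Zarei, Cosentino Lagomarsino and Bianconi [6] stressed that the sublinear growth of the CRP is not imposed by hand, and traced its anomalous finite-size behavior to the lack of self-averaging. The same fluctuations occur in triangular urns [7] and in urns with triggering [8,9]. Recently, Mazzolini et al. [2] observed that the growth models known to reproduce both laws share an innovation probability asymptotically proportional to $N/T$. These results concern particular, essentially linear, mechanisms. They leave open whether some other size-independent rule, perhaps with nonlinear feedback from the class-size distribution, could produce a sharp Heaps' law.

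In this Letter we prove that no regular rule can do so by more than a logarithm. Under the scale-invariance and growth conditions (S) and (G) below, sublinear growth forces relative fluctuations of at least $c/\log T$ along a sequence of sizes (Theorem 1). We assume neither linearity, nor exchangeability, nor stability of the mean-field dynamics. For independently growing classes, condition (A), the bound becomes $c/\sqrt{\log T}$ for smooth rules (Theorem 2) and a constant for monotone homogeneous rules (Theorem 3). We then construct time-dependent rules that show the limits of these two results (Theorem 4).

The idea is that a randomly thinned copy of the process is hard to distinguish from the process itself, yet lies on a different Heaps curve. Deriving fluctuations from an inexpensive deformation is the strategy of Mermin–Wagner arguments [10] and of Chatterjee's general method [11]. Our contribution is the choice of deformation and the bounds on its cost.

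*General considerations.* A configuration $h$ is a finite collection of particles $x=(j,k)$, each with a color $j\in\{1,\dots,d\}$ and a size $k\ge1$. At time $t$, a particle of color $j$ and size one is born at rate $B_j(t,h)$. Each particle $x$ gains one unit of size at rate $f(t,x,h)$. For each $h$ the rates are bounded measurable functions of $t$. We fix the initial configuration $h_0$, and assume that the process grows forever without exploding.

The total size increases by one at each event. Let $\tau_T$ be the time at which it reaches $T$. Particles whose color lies in a fixed set are called classes, and $N_T$ is their number at time $\tau_T$. We write $\langle N_T\rangle$ and $\sigma_T$ for its mean and standard deviation. The letters $c,C,L$ denote positive constants, with $L\ge1$.

An $\epsilon$-thinning $h'$ of $h$ keeps each particle independently with probability $q=1-\epsilon$. We call the rule *regular and scale-free* if, for all $t$, $h$ and $\epsilon\le1/2$,

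$$
\mathbb E\Big[\sum_j\Big(\sqrt{B_j(t,h')}-\sqrt{qB_j(t,h)}\Big)^2+\sum_{x\in h'}\Big(\sqrt{f(t,x,h')}-\sqrt{f(t,x,h)}\Big)^2\Big]\le L\epsilon .
\tag{S}
$$

Thus birth rates are extensive and individual growth rates are intensive, up to sampling noise. The condition also limits the influence of any single particle. Since (S) is a bound per unit time, we fix the time scale by requiring

$$
\mathbb P(\tau_T\le L\log T)\to1 .
\tag{G}
$$

We use Heaps' law in the weak form that, for some $\beta\in(0,1)$,

$$
N_T/\log T\to\infty\ \text{ in probability},\qquad \mathbb P(N_T\le T^\beta)\to1 .
\tag{H}
$$

Let $p_T$ be the conditional probability, at time $\tau_T$, that the next event creates a class. We say that (H′) holds if (H) holds and, almost surely, $p_T\le\beta N_T/T$ for all large $T$.

Two large families satisfy (S). For both we use that a binomial variable $n'$ with parameters $n$ and $q$ obeys

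$$
\mathbb E\big(\sqrt{n'}-\sqrt{qn}\big)^2\le \mathrm{Var}(n')/(qn)=\epsilon .
\tag{1}
$$

Adding a constant $\theta\ge0$ to a birth rate increases the left side of (S) by at most $\theta\epsilon^2$.

In a *restaurant* there is one color, and the particles are the $N$ tables. Take any function $b:\mathbb N\to[0,1]^m$, and let $\bar b$ be the average of $b(k)$ over the tables. Set

$$
B=\theta+N\Phi(\bar b),\qquad f=f(k,\bar b),
\tag{2}
$$

where $\sqrt\Phi$ and $\sqrt{f(k,\cdot)}$ are Lipschitz, uniformly in $k$. The variance formula for sampling without replacement gives $\mathbb E[N'|\bar b'-\bar b|^2]\le m\epsilon$. Together with (1), this proves (S). The CRP is the case $\Phi=\alpha$, $f=k-\alpha$, but (2) allows nonlinear attachment and nonlinear feedback from the class-size distribution.

In an *urn*, $f=0$ and the particles are the elements themselves. Colors record, for instance, which elements opened a class. By (1), condition (S) holds whenever each $B_j$ is homogeneous of degree one in the color counts and $\sqrt{B_j}$ is Lipschitz in their square roots. This includes all linear rates with nonnegative coefficients.

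*Regular scale-free rules cannot produce a sharp Heaps' law.*

**Theorem 1.** *Assume* (S), (G) *and* (H). *There is $c>0$ such that, for infinitely many $T$,*

$$
\mathbb P\Big(|N_T-a|>\frac{c\,a}{\log T}\Big)\ge c\qquad\text{for every }a>0 .
\tag{3}
$$

*Under* (H′) *this holds for all large $T$.*

Taking $a=\langle N_T\rangle$ gives $\sigma_T\ge c^{3/2}\langle N_T\rangle/\log T$. Hence, if $\langle N_T\rangle$ grows as a power of $T$ and $\sigma_T=\langle N_T\rangle^{\chi+o(1)}$, the Taylor exponent $\chi$ is at least one.

To thin the whole process, decide independently at the birth of each particle whether to keep it. We also allow an almost surely finite set of particles, determined by the process, to be spared from deletion. Primes refer to the thinned process. Put

$$
\Delta(\epsilon,t)=\sup_{T,z}\big|\mathbb P(\tau'_T\le t,\ N'_T\le z)-\mathbb P(\tau_T\le t,\ N_T\le z)\big| ,
$$

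where $T$ exceeds the initial size. Set $\kappa=\beta^{-1/3}$, $r=1-1/\kappa$ and $c_0=r^2/4$.

**Lemma.** *Assume* (G) *and* (H). *Let $\epsilon=\epsilon_T$ decrease to zero, with $\liminf\epsilon\log T>0$. Suppose that $\Delta(\epsilon,L\log 2T)\le c_0$ for large $T$. Then*

$$
\inf_{a>0}\mathbb P(|N_T-a|>c_0\epsilon a)\ge c_0
$$

*for infinitely many $T$, and for all large $T$ under* (H′).

*Proof.* Let $T_+=\lceil T/(1-\kappa\epsilon)\rceil$. Condition on the unthinned process and consider the time $\tau_{T_+}$. The deleted size has mean at most $\epsilon T_+$. By Markov's inequality, the thinned process has already reached size $T$ with conditional probability at least $r$. This is true however the size is distributed among the particles.

Since $\epsilon N_{T_+}\to\infty$ in probability, the number of retained classes is at most $(1-\epsilon+c_0\epsilon)N_{T_+}$ with probability $1-o(1)$. This number never decreases in time. Using (G) and the bound on $\Delta$, we obtain, uniformly in $z$,

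$$
\mathbb P\big(N_T\le(1-\epsilon+c_0\epsilon)z\big)\ge r\,\mathbb P(N_{T_+}\le z)-c_0-o(1).
\tag{4}
$$

Suppose that for every large $T$ some $a_T$ satisfies $\mathbb P(|N_T-a_T|>c_0\epsilon a_T)<c_0$. For $z=(1+c_0\epsilon)a_{T_+}$ the right side of (4) exceeds $c_0$. This forces

$$
(1-\epsilon+c_0\epsilon)(1+c_0\epsilon)\,a_{T_+}\ge(1-c_0\epsilon)\,a_T .
$$

Now $1-3c_0>1/\kappa$ and $\log(T_+/T)\sim\kappa\epsilon$. Hence $a_{T_+}/a_T\ge(T_+/T)^{1/\kappa^2}$ for large $T$. Iterating gives $a_T\ge cT^{\beta^{2/3}}$ along a sequence, which contradicts (H).

Next assume (H′). Let $T^*$ be the first $S\ge T$ with $p_S>\beta N_S/S$, so that $\mathbb P(T^*<\infty)\to0$. For any $T_+>T$,

$$
\mathbb E\big[N_{T_+\wedge T^*}\,\big|\,\text{past at }\tau_T\big]\le N_T\prod_{S=T}^{T_+-1}(1+\beta/S).
\tag{5}
$$

For our choice of $T_+$ the product is $1+(\beta\kappa+o(1))\epsilon$. Markov's inequality, applied to the increment, shows that $N_{T_+}\le(1+\epsilon/\kappa)N_T$ with probability at least $r-o(1)$.

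Fix $a>0$, put $w=\mathbb P(|N_T-a|>c_0\epsilon a)$, and take $z=(1+\epsilon/\kappa)(1+c_0\epsilon)a$. Because $3c_0<r$, the left side of (4) is at most $w$ for large $T$. Thus $w\ge r(r-w)-c_0-o(1)$, so $2w\ge3c_0-o(1)$ uniformly in $a$. ∎

*Proof of Theorem 1.* We bound $\Delta$ by a direct version of the Hellinger-process estimate [12]. No particle is spared.

Fix $T,z,t$. Let $u(s,h)$ be the probability that the process started from $h$ at time $s$ reaches size $T$ by time $t$, with at most $z$ classes. This function solves the backward equation on the finite set of configurations of size below $T$. We follow $u(s,h'_s)$ until time $t\wedge\tau'_T$.

For each possible jump $e$ of $h'_s$, let $\nabla_eu$ be the increment of $u$. Let $\lambda_e$ be the actual intensity of the jump, which is $qB_j(s,h_s)$ or $f(s,x,h_s)$. Let $\mu_e$ be the rate that the rule assigns to it in $h'_s$. The drift of $u(s,h'_s)$ is then $\sum_e(\lambda_e-\mu_e)\nabla_eu$. Define

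$$
A=\mathbb E\!\int\Big|\sum_e(\lambda_e-\mu_e)\nabla_eu\Big|\,ds,\qquad
V=\mathbb E\!\int\sum_e\lambda_e(\nabla_eu)^2ds,
$$

$$
H=\mathbb E\!\int\sum_e\big(\sqrt{\lambda_e}-\sqrt{\mu_e}\big)^2ds .
$$

Given $h_s$, the configuration $h'_s$ is an $\epsilon$-thinning of it, so (S) gives $H\le L\epsilon t$. The quantities $A$ and $V$ are finite, since $\lambda_e\le2\mu_e+2(\sqrt{\lambda_e}-\sqrt{\mu_e})^2$.

We have $|\nabla_eu|\le1$ and $|\lambda-\mu|\le2\sqrt\lambda\,|\sqrt\lambda-\sqrt\mu|+(\sqrt\lambda-\sqrt\mu)^2$. By Cauchy–Schwarz, $A\le2\sqrt{HV}+H$. Dynkin's formula for $u^2$ gives $V\le1+2A$. Together these imply $A\le4\sqrt H+10H$.

Finally, $h'_0=h_0$ except with probability at most $C\epsilon$. Therefore

$$
\Delta(\epsilon,t)\le C\epsilon+4\sqrt{L\epsilon t}+10L\epsilon t .
$$

The Lemma applies with $\epsilon=c/\log T$ for small $c$. ∎

*Path integral of the thinned process and the optimal bound.* The estimate above charges a cost of order $\epsilon$ per unit time. For smooth rules, averaging over the deleted particles reduces the cost to order $\epsilon^2$.

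Let $n_j$ be one plus the number of particles of color $j$. From now on particles grow independently, and births are comparable to populations:

$$
f=f(t,x)\le Lk,\qquad n_j/L\le B_j\le Ln_j .
\tag{A}
$$

Each $n_j$ is then a Yule process run at a speed between $1/L$ and $L$. Also, the total rate is at most $C(T+1)$. A Yule process divided by its mean has a positive limit, so almost surely, for large $t$ and $T$,

$$
e^{t/2L}\le n_j(t)\le e^{2L}n_j(t-1),\qquad n_j(\tau_T)\ge T^{c}.
\tag{6}
$$

In particular (G) holds, after enlarging $L$.

Write $D_xB_j=B_j(t,h+x)-B_j(t,h)$. We call the rule *smooth and scale-free* if there are a function $b(x)\in[0,1]^m$ and vectors $c_{ij}(t,h)$ such that, for all $t$, $h$ and all $x$ of color $i$,

$$
|c_{ij}|\le L\sqrt{\frac{n_j}{n_i}},\qquad
|D_xB_j-c_{ij}\cdot b(x)|\le\frac{L\sqrt{n_j}}{n_i},\qquad
\Big|B_j-\sum_{y\in h}D_yB_j\Big|\le L\sqrt{n_j}.
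\tag{R}
$$

The last inequality is Euler's relation for an extensive quantity, with a tolerance of the order of the shot noise. By Taylor's formula, the innovation rate in (2) satisfies (A) and (R) if $\theta>0$ and $\Phi$ is positive and $C^2$.

**Theorem 2.** *Assume* (A), (R) *and* (H). *Then* (3) *holds with $\sqrt{\log T}$ in place of $\log T$ for infinitely many $T$. Under* (H′) *it holds for all large $T$.*

*Proof.* Wait until every $n_j$ is at least a constant $n_*$, chosen below. Spare the $K$ particles then present, condition on the past, and restart the clock. We will show that thinning changes the law of the path on $[0,t]$ by at most $C(1+K)\epsilon\sqrt t$ in total variation. This gives

$$
\Delta(\epsilon,t)\le\mathbb E\min\{1,\,C(1+K)\epsilon\sqrt t\}.
$$

Since $K$ is almost surely finite, the Lemma then applies with $\epsilon=c/\sqrt{\log T}$.

Let $\omega$ be the set of life histories of the particles born in $(0,t]$. As a reference, take the Poisson process in which each color is born at rate one and grows with rates $f$. Given the histories of the spared particles, the density of $\omega$ is

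$$
\rho(\omega)=\exp\Big(\sum_j\int_0^t\big(1-B_j(s,h_s)\big)ds\Big)\prod_{\text{births }(j,s)}B_j(s,h_{s-})>0 .
\tag{7}
$$

Put $d\tilde n_j=dn_j-B_j\,ds$. Inserting a history $\xi$ of color $i$, born at time $s'$, multiplies $\rho$ by $B_i(s',h_{s'})\mathcal E_t(\xi)$, where

$$
d\mathcal E_s=\mathcal E_{s-}\sum_j\frac{D_{\xi_s}B_j}{B_j}\,d\tilde n_j,\qquad \mathcal E_{s'}=1 .
$$

Let $\mathbf E_{i,s'}$ denote the average over such a history. For a function $g$ of the particle state, define

$$
\nu_s(g)=\sum_i\int_0^sB_i(s',h_{s'})\,\mathbf E_{i,s'}\big[g(\xi_s)\mathcal E_s(\xi)\big]\,ds',
\qquad
U_s(g)=\nu_s(g)-\sum_{x\in h_s,\ \text{not spared}}g(x).
$$

Let $G$ be a functional of the path with values in $[0,1]$, and let $G_q(\omega)$ be its average over thinnings of $\omega$. Mecke's formula [13] states that $\mathbb E\sum_{\xi\in\omega}F(\xi,\omega)=\int\mathbb E F(\xi,\omega+\xi)\,d\xi$ for a Poisson process of intensity $d\xi$ and $F\ge0$. Combined with (7), it gives

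$$
q\frac{d}{dq}\mathbb E G_q=\mathbb E\sum_{\xi\in\omega}\big[G_q(\omega)-G_q(\omega-\xi)\big]=-\mathbb E\big[G_q\,U_t(1)\big].
$$

It therefore suffices to prove

$$
\mathbb E\,U_t(1)^2\le C(1+K^2)\,t .
\tag{8}
$$

Let $1_i$ be the indicator of color $i$, and put $\Lambda_i=\nu_s(1_i)$. We first show that, at all times and for $0\le g\le1_i$,

$$
\mathbb E\big[U_t(g)^2/n_i\big]\le C,\qquad \mathbb E\big[\Lambda_i^2/n_i^2\big]\le C .
\tag{9}
$$

Set $g_s(x)=\mathbf E[g(\xi_t)\mid\xi_s=x]$ and $M_s=U_s(g_s)$ for $s\le t$. Then $M_0=0$ and

$$
dM=\sum_jJ_j\,d\tilde n_j-\sum_{\xi\in\omega}d\big[g_s(\xi_s)\big],
\qquad
J_j=\frac{\nu_{s-}(g_s\,D_\cdot B_j)}{B_j}-g_s(j,1).
\tag{10}
$$

In the last sum each particle contributes, from its birth onward, a martingale with values in $[0,1]$. These martingales have no jumps in common with each other or with births. Let $\Gamma_s$ be the sum of their quadratic-variation rates.

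By (R), $|D_xB_j|\le C\sqrt{n_j/n_i}$ for $x$ of color $i$. Hence $\sum_jB_jJ_j^2\le C(n_i+\Lambda_i^2/n_i)$. Births of color $i$ contribute to the drift of $W=M^2/n_i$ the amount

$$
B_i\Big[\frac{(M+J_i)^2}{n_i+1}-\frac{M^2+2MJ_i}{n_i}\Big]\le\frac{3B_iJ_i^2}{n_i}-\frac{W}{4L}.
$$

Each other color contributes $B_jJ_j^2/n_i$. So the drift of $W$ is at most

$$
-\frac W{4L}+C_1\Big(1+\frac{\Lambda_i^2}{n_i^2}\Big)+\frac{\Gamma_s}{n_i},
\tag{11}
$$

where $C_1$ does not depend on $n_*$. We may integrate this bound by localization and Fatou's lemma.

For $g=1_i$ we have $\Gamma=0$ and $\Lambda_i^2/n_i^2\le2+2W/n_*$. Choose $n_*\ge16LC_1$. Then (11) is at most $-W/8L+3C_1$. Thus $\mathbb EW$ is bounded, and the second bound in (9) follows.

For general $g$, each particle contributes at most one to the expected future integral of $\Gamma$. On a unit time interval starting at $s_0$, the expected integral of $\Gamma_s/n_i$ is therefore at most $\mathbb E[n_i(s_0+1)/n_i(s_0)]\le e^L$. Integrating (11) against $e^{-(t-s)/4L}$ proves the first bound in (9).

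We now use Euler's relation. Summing (10) over $g=1_i$ gives

$$
dU_s(1)=\sum_j\frac{\nu_{s-}(D_\cdot B_j)-B_j}{B_j}\,d\tilde n_j .
$$

The numerator equals

$$
U_{s-}(D_\cdot B_j)+\Big(\sum_{x\in h}D_xB_j-B_j\Big)-\sum_{x\ \text{spared}}D_xB_j .
$$

By (R), its square divided by $B_j$ is at most

$$
C\Big(1+K^2+\sum_i\frac{|U_{s-}(b\,1_i)|^2}{n_i}+\sum_i\frac{\Lambda_i^2}{n_i^2}\Big).
$$

By (9) this has mean at most $C(1+K^2)$, which proves (8). ∎

*Monotone homogeneous rules do not self-average.* The logarithm disappears when diversity never inhibits innovation. We call the rule *monotone and homogeneous* if

$$
B_j=\Phi_j(t,Z_1,\dots,Z_m),\qquad Z_l=\theta_l+\sum_{x\in h}b_l(x),
\tag{M}
$$

where each $\Phi_j(t,\cdot)$ is nondecreasing and homogeneous of degree one. Here $\theta_l>0$, and each $b_l$ lies between two positive constants on one color and vanishes on the others. No smoothness is required. Examples are the CRP with $\alpha,\theta>0$, and $B=\theta+\alpha N+\min(K_1,3K_2)$, where $K_k$ counts the tables of size $k$.

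**Theorem 3.** *Assume* (A), (M) *and* (H), *and let $a_T$ be a median of $N_T$. Then for every $\eta>0$,*

$$
\limsup_{T\to\infty}\mathbb P(N_T\le\eta\,a_T)>0 .
$$

*Under* (H′) *the lower limit is positive too.*

Consequently, no deterministic normalization makes $N_T$ converge to one in probability. Since $a_T\le2\langle N_T\rangle$, the ratio $\sigma_T/\langle N_T\rangle$ does not tend to zero either.

*Proof.* The underlying principle is that monotone homogeneous maps do not amplify relative errors [14]. Fix $q<1/3$, put $\delta=1/(10L)$, and define

$$
\gamma_-(t)=q(1+e^{-\delta t}),\qquad\gamma_+(t)=q(3-e^{-\delta t}).
$$

Give each newborn particle an independent uniform mark in $[0,1]$, and give the initial particles mark zero. Let $h^\pm$ consist of the particles whose mark is at most $\gamma_\pm(s_x)$, where $s_x$ is the birth time. We claim that almost surely, for all large $t$ and all $l$,

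$$
Z_l(h_t^-)\ge\gamma_-(t)Z_l(h_t),\qquad Z_l(h_t^+)\le\gamma_+(t)Z_l(h_t).
\tag{12}
$$

Let $j$ be the color on which $b_l$ lives, and condition on the unmarked process. At each event, Hoeffding's inequality shows that $Z_l(h^\pm_t)$ differs from $\sum_x\gamma_\pm(s_x)b_l(x)$ by at most $n_j^{3/4}+C$, except with probability $2e^{-c\sqrt{n_j}}$. By (6) these probabilities are summable over events.

Replacing each $\gamma_\pm(s_x)$ by $\gamma_\pm(t)$ moves every term in the direction needed for (12). By (6), the particles born before $t-1$ alone provide a margin of at least $ce^{-\delta t}n_j(t)$. This eventually exceeds $n_j^{3/4}+C$, and the claim follows.

Choose $t_0$ so that (12) holds for all $t\ge t_0$ with probability at least $1-q/20$. Define $\tilde h=h^+$ up to time $t_0$. Afterwards, admit a newborn particle of color $j$ to $\tilde h$ when its mark is at most $B_j(t,\tilde h)/B_j(t,h)$. This ratio is at most one by monotonicity, so $\tilde h$ follows the original rule after $t_0$.

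On $[0,t_0]$ the law of $\tilde h$ has a density with respect to the Poisson reference, and the density (7) is positive. Hence the law of the entire path $\tilde h$ is absolutely continuous with respect to that of $h$.

Suppose (12) holds from $t_0$ on. If $h^-\subset\tilde h\subset h^+$ just before a birth, then (M) places the admission ratio in $[\gamma_-(t),\gamma_+(t)]$. The inclusions therefore persist forever.

Now put $T_+=\lceil2T/q\rceil$. For infinitely many $T$,

$$
\mathbb P\big(N_{T_+}\le2(3/q)^\beta a_T\big)\ge1/5 .
\tag{13}
$$

Indeed, otherwise $a_{T_+}>(3/q)^\beta a_T$ for all large $T$, and iteration contradicts (H). Under (H′), inequality (13) holds for all large $T$, by (5) and Markov's inequality.

Given the unmarked process, the size of $h^-$ at time $\tau_{T_+}$ is at most $T_+$ and has mean at least $qT_+$. It is therefore at least $T$ with conditional probability at least $q/2$. With probability $1-o(1)$, the configuration $h^+$ then has at most $4qN_{T_+}$ classes. For the values of $T$ in (13) we conclude that

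$$
\mathbb P\big(\tilde N_T\le24\,q^{1-\beta}a_T\big)\ge q/10-q/20-o(1).
$$

By absolute continuity, the same events for $h$ have probabilities bounded away from zero. It remains to choose $q$ with $24q^{1-\beta}\le\eta$. ∎

*A homogeneous rule can measure its own size.* One might expect symmetry alone to give the conclusion of Theorem 3. It does not. The shot noise of a system reveals its size, and an instability can amplify that noise until it affects the growth rate.

**Theorem 4.** *There are two time-dependent four-color urns satisfying* (A), (R) *and* (H′), *with the following properties.*

*(a) In the first, almost surely and for every $\delta>0$,*

$$
N_T=2^{3/4}\,T^{1/4}\Big(1+O\big((\log T)^{\delta-1/2}\big)\Big).
$$

*(b) In the second, the rates are exactly homogeneous of degree one in $(n_1,\dots,n_4)$, and $N_T/T^{1/4}\to2^{3/4}$ almost surely.*

Thus the exponent $1/2$ in Theorem 2 cannot be lowered, and monotonicity cannot be removed from Theorem 3.

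*Proof.* We first regulate a pair of colors $\pm$. Put

$$
n=n_++n_-,\qquad X=\log(n/2)-2t,\qquad Y=\tfrac12\log(n_+/n_-),
$$

$$
B_\pm=n_\pm\big(2+u\pm2v\,n_\mp/n\big).
$$

Let $\psi$ be smooth and odd, with $0\le\psi'\le1$, $\psi(y)=y$ for $|y|\le1/8$, and $\psi(y)=1/4$ for $y\ge1$.

Divide time into epochs $[\ell,10\ell)$, with $\ell=10^k$ and $k\ge1$. In case (a) put $\mu=1$ and $\ell_*=\ell$. In case (b) put $\mu=0$ and $\ell_*=\sqrt\ell$. The controls $u$ and $v$ vanish except as specified in four consecutive stages.

1. On $[\ell,4\ell)$, erase the imbalance: $v=-2\psi(Y)$.
2. On $[4\ell,5\ell)$, record: $v=-\psi(Y)+\mu\,\psi(X)\sqrt{2/n}$.
3. For a time $5\ell-\log\ell_*$, amplify: $v=\psi(Y)$.
4. For unit time, correct the size. In (a), $u=-\psi(Y)$. In (b), $u=(\psi(Y)^2-c_*)/k$, with $c_*\in(0,1/16)$ chosen below.

Then $1\le B_\pm/n_\pm\le3$. Apart from the term containing $\mu$, each rate is $n_\pm$ times a function of $Y$ whose first two derivatives are $O(e^{-2|Y|})$. This part is homogeneous, and it satisfies (R) by Taylor's formula. The remaining term is $O(\sqrt{n_\pm})$, and it changes by $O(\sqrt{n_\pm}/n_i)$ when $n_i$ increases by one. So (A) and (R) hold.

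The dynamics is

$$
dX=u\,dt+dR,\qquad dY=v\,dt+dR' .
$$

Here $R$ and $R'$ are martingales plus small drifts, with quadratic-variation rates and drifts $O(1/n_++1/n_-)$. By Doob's inequality, their oscillation after time $s$ has conditional mean $O(\min n_\pm(s)^{-1/2})$.

All estimates below hold almost surely for large $k$, with $\delta>0$ small. By Borel–Cantelli, the oscillation after $s=\ell$, and after $s=5\ell$, is $O(\ell^\delta\min n_\pm(s)^{-1/2})$. In particular it is $O(e^{-\ell/3})$ after time $\ell$. So $X$ stays within $O(e^{-\ell/3})$ of $X_k=X(\ell)$ until stage 4. Also $|X_k|\le k/4+O(1)$, whence $e^{|X_k|/2}=O(\ell^{0.06})$.

Stage 1 reduces $|Y|$ at speed $1/2$ while $|Y|\ge1$, and stage 3 increases it at speed at most $1/4$. Thus

$$
|Y(10\ell)|\le\max\{|Y(\ell)|-3\ell/2,\,0\}+5\ell/4+O(1).
$$

It follows that eventually $|Y(\ell)|\le\ell/8+O(1)$. Then $Y$ is exponentially small on $[3\ell/2,5\ell]$, where its equation is linear. Solving it gives

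$$
e^{5\ell}Y(5\ell)=e^{-\ell}Y(3\ell/2)+\mu\int_{4\ell}^{5\ell}\psi(X)e^{-X/2}ds+\int_{3\ell/2}^{5\ell}e^s\min\{1,e^{s-4\ell}\}\,dR' .
\tag{14}
$$

Write the last integral as $\sqrt\ell\,e^{-X_k/2}\zeta_k$. Stop it if $|Y|$ or $|X-X_k|$ exceeds $1/\ell$, which happens in only finitely many epochs. Before that time, the quadratic-variation rate of $R'$ is $(1+o(1))e^{-2s-X_k}$. Up to a negligible drift, $\zeta_k$ is therefore the terminal value of a martingale with vanishing jumps and bracket $1+o(1)$. Chebyshev's inequality and Borel–Cantelli give $\zeta_k=O(\ell^\delta)$. By the martingale central limit theorem, the law of $\zeta_k$ given the past at time $\ell$ tends to that of a standard normal variable $\zeta$.

Let $\varphi_s$ be the flow of $\dot y=\psi(y)$. The function $\Psi(z)=\varphi_s(e^{-s}z)$ does not depend on $s$ once $e^{-s}|z|\le1/8$. It is odd, increasing, 1-Lipschitz, and equal to $z$ near zero. By Gronwall's inequality, stage 3 multiplies the noise after time $5\ell$ by at most $e^{5\ell}/\ell_*$. Throughout stage 4, therefore,

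$$
Y=\Psi\big(e^{5\ell}Y(5\ell)/\ell_*\big)+O\big(e^{-X_k/2}\ell^\delta/\ell_*\big).
\tag{15}
$$

In case (a), equations (14) and (15) yield

$$
X_{k+1}=F(X_k)+O\big(e^{-X_k/2}\ell^{\delta-1/2}\big),\qquad F(z)=z-\psi\big(\Psi(\psi(z)e^{-z/2})\big).
$$

For $z\ne0$ the subtracted term has the sign of $z$, and its modulus is at most $\min\{1/4,|z|e^{|z|/2}\}<2|z|$. Thus $|F(z)|<|z|$. The errors are summable and $F$ is continuous, so $X_k\to0$. Since $F(z)=O(z^2)$ near zero, we obtain $X(t)=O(t^{\delta-1/2})$.

In case (b), set $Q(z)=\mathbb E\,\psi(\Psi(e^{-z/2}\zeta))^2$ and $c_*=Q(0)$. The function $Q$ is continuous and strictly decreasing. Equations (14) and (15) give

$$
X_{k+1}=X_k+\frac1k\big(Q(X_k)-Q(0)+e_k+o(1)\big),
$$

with bounded martingale differences $e_k$. The normal approximation is uniform in $X_k$ here, because $\psi(\Psi(z))^2$ is bounded and monotone in $|z|$. This is a Robbins–Monro recursion [15]. The series $\sum e_k/k$ converges, the steps tend to zero, and outside any neighborhood of zero the drift points inward with size at least $c/k$. Hence $X(t)\to0$.

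Finally, add an independent copy of this pair, run four times faster. Call only the first two colors classes. The number of classes at time $t$ is asymptotic to $2e^{2t}$, and the total size to $2e^{8t}$, with the relative errors just found. This gives both claims about $N_T$. Moreover $p_T\le3(N_T+2)/[4(T-N_T)]$, so (H′) holds with $\beta=4/5$. ∎

In conclusion, the large fluctuations of the Chinese Restaurant Process do not depend on its exchangeability or its linearity. Any rule satisfying (S) and (G) that produces a sublinear power law has Taylor exponent at least one, whenever that exponent exists. A sharper Heaps' law requires a violation of these conditions, for instance through a built-in size scale. Two questions remain open here. We have not shown that the bound $1/\log T$ is optimal under (S) alone. Both examples in Theorem 4 use an external clock, and we have not determined whether a time-independent regular rule obeying (G) and (H) can self-average.
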